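# Detecting, Learning and Predicting Dense Areas – An Equivalence for Agnostic Learning Without a Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-David and Lindenbaum introduced the task of learning, from unlabeled points, the areas in which an unknown distribution is dense relative to a known reference probability measure. We study the agnostic form of this task. The student may output any hypothesis, and must collect nearly as much excess mass as the best set in a given countable class.

We compare this task with two others. *Detection* only asks for an alarm whenever some set in the class carries excess mass. *Prediction* asks for the dense areas on-line, while an adversary chooses the points. Our main result is that the three tasks are equivalent. Over Boolean domains with an efficiently samplable reference measure, the equivalence holds in polynomial time. Any detector of excess mass $\epsilon$, used as a black box, yields a forecaster whose average regret after polynomially many rounds is $O((1+r)\epsilon)$ at all density levels $r$ simultaneously. In supervised learning, by contrast, learnability from random examples does not imply on-line learnability.

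We also determine the minimax regret exactly, for every class, reference measure and level $r\ge1$. At level 1 the average regret equals the expected one-sided uniform deviation of a sample from the reference measure. We prove that the same quantity gives the minimax risk from random examples at that level, up to a factor polylogarithmic in the inverse risk.

**Keywords:** Learning theory, density levels, un-supervised learning, on-line learning, signal detection, excess mass.

## 1 Introduction

A health authority receives reports of a disease one at a time. It knows how the general population is distributed, and it wishes to maintain a map of the groups in which cases are unusually frequent. It cannot assume that the reports are independent, or that next month's cases will resemble this month's. The operator of a computer network is worse off. Ordinary traffic is well understood, but the intrusions are chosen by someone who may have studied the current alarm region.

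Ben-David and Lindenbaum [BL97] modeled tasks of this kind for independent examples. A reference measure $\mu$ is known, points are drawn from an unknown distribution $D$, and the student looks for the set on which the density of $D$ exceeds a level $r$. They showed that a finite VC-dimension suffices for such *learning without a teacher*. They also mentioned an agnostic version of the model, noted that its relation to supervised learning is unclear, and asked whether the techniques of signal detection can be used for it. For one such technique, the matched filter, they found that the answer is negative in general.

In statistics the same sets are estimated by maximizing the excess mass $D(c)-r\mu(c)$ [H87, P95], or through a reduction to classification [SHS05]. Efficient agnostic algorithms have recently been studied for particular shapes [GSSV25]. These guarantees, too, concern independent examples.

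Experience with supervised learning suggests that independence cannot be dropped. Learning from random examples is governed by the VC-dimension, whereas learning from arbitrary sequences is governed by the Littlestone dimension, which is infinite already for thresholds on a line [L88, BPS09]. Even over the Boolean cube, if one-way functions exist, some classes are PAC learnable in polynomial time but have no polynomial-time mistake-bound learner [B94].

This paper shows that no such gap exists for agnostic learning without a teacher. Moreover, learning follows from the mere ability to notice that a dense area exists. The central quantity is the *noise level* of a class $\mathcal C$,

$$\sigma_n=\mathbb E\,\sup_{c\in\mathcal C}\big(\mu_n(c)-\mu(c)\big),$$

where $\mu_n$ is the empirical measure of $n$ independent draws from $\mu$. It is the excess mass that the class appears to find in a sample of pure noise. For countable classes containing the empty set, and for unrestricted hypotheses, we prove the following.

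- **Detection implies prediction.** A detector of excess mass $\epsilon$ that uses $n$ examples yields an on-line forecaster with average regret $O((1+r)\epsilon)$ at every level $r$, after $O((n^2+\epsilon^{-2})\log(1/\epsilon))$ rounds. The exponent of $n$ is optimal. Over $\{0,1\}^b$ the reduction takes polynomial time and accesses $\mu$ only through samples.
- **At each single level $r\ge1$, learning implies prediction.** Ignoring running time, the overhead depends only logarithmically on $r$. Some dependence on $r$ is necessary.
- **At level 1, an adversary is hardly stronger than a random source.** For every class and every $\mu$, the minimax regret over $n$ rounds is exactly $n\sigma_n$. The minimax risk from $n$ random examples satisfies
$$\mathrm{Risk}_n\le\sigma_n\le O\big(\mathrm{Risk}_n\cdot\ln^3(e/\mathrm{Risk}_n)\big).$$

Section 2 defines the three tasks and relates them to earlier work. Section 3 computes the regret at a single level. Section 4 converts detectors into forecasters and derives the equivalences. Section 5 proves the lower bound for learning from random examples.

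## 2 Three tasks without a teacher

Fix a probability space $(\mathcal X,\mathcal B,\mu)$ and a countable class $\mathcal C\subseteq\mathcal B$ with $\emptyset\in\mathcal C$. All maps are assumed measurable. We identify a set with its indicator function, and write $\nu(h)$ for $\int h\,d\nu$.

A *hypothesis* is a function $h:\mathcal X\to[0,1]$. It may be read as the random set $\{h>U\}$, with $U$ uniform in $[0,1]$. It need not belong to $\mathcal C$.

**Definition 1:** For a distribution $D$ and a level $r>0$, the **gain** of $h$ is $G_r(D,h)=D(h)-r\mu(h)$. Let $\mathrm{opt}_r(D)=\sup_{c\in\mathcal C}G_r(D,c)$.

Suppose that $D$ has a density $d$ whose level set $D_r^+=\{d\ge r\}$ lies in $\mathcal C$. Then, for a set $h$,

$$\mathrm{opt}_r(D)-G_r(D,h)=\int_{D_r^+\Delta h}|d-r|\,d\mu .$$

This is the loss $L_1$ of [BL97]. When it is at most $\epsilon\rho$, the set $h$ is $(\epsilon,\rho)$-close to $D_r^+$ in their sense. The following definitions make no assumption on $D$.

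**Definition 2:** A **student** maps $n$ points, possibly at random, to a hypothesis $h$. Its **risk** at level $r$ is the supremum, over all distributions $D$, of $\mathrm{opt}_r(D)-\mathbb E\,G_r(D,h)$, where the points are drawn independently from $D$. The infimum of the risk over all students is $\mathrm{Risk}_n(r)$.

**Definition 3:** An **$(n,\epsilon)$-detector** is a randomized test applied to $n$ independent draws from $D$. It raises an alarm with probability at most $1/3$ if $D=\mu$, and with probability at least $2/3$ for every $D$ with $\mathrm{opt}_1(D)\ge\epsilon$.

**Definition 4:** In round $t=1,\dots,T$, a **forecaster** announces a hypothesis $h_t$. An adversary sees $h_t$ and then reveals a point $x_t$. Let

$$\Phi_r(x_1,\dots,x_T)=\sup_{c\in\mathcal C}\Big(\sum_{t}c(x_t)-rT\mu(c)\Big).$$

The **regret** at level $r$ is $\Phi_r(x_1,\dots,x_T)-\sum_t\big(h_t(x_t)-r\mu(h_t)\big)$. Its minimax value is $\mathrm{Reg}_T(r)$.

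An **all-level forecaster** announces a family $(h_t^r)_{r>0}$ that is pointwise non-increasing in $r$. Its regret at level $r$ is that of the hypotheses $h^r_t$.

An all-level forecaster thus draws a single contour map, with nested contours. Two reductions among the three tasks are standard.

**Observation 1:**

1. A forecaster with regret at most $R$ yields a student with $T$ examples and risk at most $R/T$. Hence $\mathrm{Risk}_T(r)\le \mathrm{Reg}_T(r)/T$.
2. A student with $n\ge1$ examples and risk at most $\epsilon/2$ at level 1 yields an $(O(n/\epsilon^2),\epsilon)$-detector.

**Proof:** For part 1, feed the examples to the forecaster and output the average of $h_1,\dots,h_T$. The point $x_t$ is independent of $h_t$, and $\mathbb E\,\Phi_r\ge T\,\mathrm{opt}_r(D)$.

For part 2, run the student and compute $h(x)-h(z)$ for fresh points $x\sim D$ and $z\sim\mu$. The mean is $0$ if $D=\mu$, and at least $\epsilon/2$ if $\mathrm{opt}_1(D)\ge\epsilon$. So $O(\epsilon^{-2})$ independent repetitions distinguish the two cases. □

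The rest of the paper reverses these reductions.

### 2.1 Arbitrary sequences vs. more common approaches

Several supervised on-line models escape the Littlestone dimension by restricting the instances. They may be known in advance [KK05], stochastic [BH26], or drawn from smooth or otherwise constrained distributions [HRS21, BSR26]. In the set-learning model of [CMMS26], which is governed by the VC-dimension, the learner receives precision and recall feedback. Our adversary chooses every point freely.

The closest on-line result known to us is that of Goel, Hanneke, Moran and Shetty [GHMS23]. They learn VC classes from correctly labeled streams with arbitrary injected points, by abstaining on a set that is small under a known distribution. Our results are agnostic, hold class by class, and preserve computational efficiency.

That a test can be turned into a supervised learner *from random examples* was shown by Vadhan [V17] and by Kothari and Livni [KL18]. Gollakota, Klivans and Kothari [GKK23] characterized the sample complexity of testable learning by Rademacher complexity, up to a quadratic gap. Like them, we use the fact that a large sample of noise can itself serve as a source.

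Our forecasters use several known techniques. The backward induction of section 3 goes back to Cover [C65]. Filling the future with random points is the random playout of [RSS12]. The pointwise choice of a forecast in section 4 is defensive forecasting [VTS05]. The passage from calibration to all levels at once follows the work on omniprediction [GHKRW23, OKK25]. What is new in section 4 is a way to run an arbitrary test on a thinned mixture of data and noise, which makes these techniques apply to adversarial points.

## 3 The regret at a single density level

**Definition 5:** For $r\ge1$, an **$r$-null source** is a random sequence $x_1,\dots,x_T$ in which the law of each $x_t$, given its predecessors, has a density $p_t\le r$ with respect to $\mu$.

Such a source never has an area denser than $r$. The minimax regret is exactly the excess mass that it can appear to have in hindsight.

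**Theorem 1:** For every $r\ge1$, $\mathrm{Reg}_T(r)$ is the maximum of $\mathbb E\,\Phi_r$ over all $r$-null sources. In particular, $\mathrm{Reg}_T(1)=T\sigma_T$.

**Proof:** Against an $r$-null source, every forecaster has non-positive expected gain in each round. Its expected regret is therefore at least $\mathbb E\,\Phi_r$.

For the converse, put $V_T=\Phi_r$ and

$$V_{t-1}(x_{<t})=\sup_{p}\int V_t(x_{<t},x)\,p(x)\,d\mu(x),$$

where $p$ ranges over the probability densities bounded by $r$. Changing one argument changes $\Phi_r$ by at most 1, and each $V_t$ inherits this property.

Fix $x_{<t}$, and let $v(x)=V_t(x_{<t},x)$ and $\tau=\sup\{s: r\mu(v\ge s)\ge1\}$. Then

$$\inf v\le\tau\le\sup v\qquad\text{and}\qquad r\mu(v>\tau)\le1\le r\mu(v\ge\tau).$$

The forecaster announces $h_t=\max(v-\tau,0)$, which takes values in $[0,1]$.

Every admissible $p$ satisfies $\int vp\,d\mu\le\tau+r\mu(h_t)$. Equality holds when $p$ is $r$ on $\{v>\tau\}$, a suitable constant on $\{v=\tau\}$, and zero elsewhere. Hence $V_{t-1}=\tau+r\mu(h_t)$, and for every $x_t$,

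$$V_t-V_{t-1}\le h_t(x_t)-r\mu(h_t).$$

Summing over $t$ bounds the regret by $V_0$. The maximizing densities define an $r$-null source with $\mathbb E\,\Phi_r=V_0$. For $r=1$ the only null source is $\mu^T$. □

A class of VC-dimension $d$ has $\sigma_T=O(\sqrt{d/T})$ (see [BLM13]). Its regret at level 1 is thus $O(\sqrt{dT})$, whatever its Littlestone dimension. The next theorem needs no combinatorial assumption.

**Theorem 2:** For all $r\ge1$ and all $n,T$,

$$\frac{\mathrm{Reg}_T(r)}{T}\le \mathrm{Risk}_n(r)+\frac nT+\sqrt{\frac{2n\ln r}{T}} .$$

Consequently, $\mathrm{Risk}_n(r)\to0$ if and only if $\mathrm{Reg}_T(r)=o(T)$.

**Proof:** Take a student with risk at most $\epsilon$. By averaging its output over its coins, we may assume that it is deterministic. Draw $x_1,\dots,x_T$ from an $r$-null source. Independently draw $n$ uniform indices with replacement, let $J$ be the set of these indices, and let $h$ be the student's output on the corresponding points. The student's guarantee for the empirical distribution of $x_1,\dots,x_T$ gives

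$$\mathbb E\,\Phi_r\le\epsilon T+\mathbb E\Big[\sum_t h(x_t)-rT\mu(h)\Big].\tag{1}$$

Fix the indices and a number $\theta>0$, and put

$$W=\theta\sum_{t\notin J}h(x_t)-(e^\theta-1)\,rT\mu(h).$$

We claim that $\mathbb E\,e^W\le r^n$. The joint density of the sequence is at most $r^n\prod_{t\notin J}p_t(x_t\mid x_{<t})$. Fix the coordinates in $J$, which fixes $h$, and integrate out the other coordinates from last to first. Each integration contributes a factor of at most

$$\int e^{\theta h}p_t\,d\mu\le1+(e^\theta-1)r\mu(h)\le\exp\big((e^\theta-1)r\mu(h)\big).$$

This proves the claim, and so $\mathbb E\,W\le n\ln r$.

Write $A=\mathbb E\sum_{t\notin J}h(x_t)\le T$ and $B=\mathbb E\,rT\mu(h)$. Since $e^\theta-1\ge\theta$ and $\theta/(e^\theta-1)\ge1-\theta/2$,

$$A-B\le\frac{\theta T}{2}+\frac{n\ln r}{\theta}.$$

The infimum over $\theta$ is $\sqrt{2nT\ln r}$. The rounds in $J$ add at most $n$ to the right side of (1). Theorem 1 now gives the inequality, and Observation 1 completes the equivalence. □

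**Remark:** The level cannot be removed from the bound. Let $\mu$ be uniform on the non-root nodes of a complete $2T$-ary tree of depth $T$, and let $\mathcal C$ consist of the paths descending from the root. This class has VC-dimension 1, so $\mathrm{Risk}_n(r)=O(n^{-1/2})$ at every level. Take $r=|\mathcal X|/(2T)$, so that $\ln r=O(T\ln 2T)$. A random descent is an $r$-null source, and its own path shows that $\Phi_r\ge T/2$. Hence $\mathrm{Reg}_T(r)\ge T/2$.

## 4 From detection to prediction

The forecaster of Theorem 1 optimizes over $\mathcal C$, which may be intractable even when an efficient student exists. We now construct a forecaster that uses only a test.

The idea is to mix the data with noise and erase points from the mixture, so that the test cannot tell the remainder from pure noise. Dense areas must be erased heavily, so the erasure probabilities form the required map.

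Let $\bot$ be a blank symbol belonging to no member of $\mathcal C$. For $y\in(\mathcal X\cup\{\bot\})^T$, put

$$s(y)=\sup_{c\in\mathcal C}\Big(\frac2T\sum_t c(y_t)-\mu(c)\Big).$$

Let $P_0$ be the law of an entry that is blank with probability $1/2$ and is otherwise drawn from $\mu$.

**Definition 6:** A **certificate** is a bounded function $F$ such that $F(y)\ge s(y)$ for every $y$. Its **cost** is its expectation under $P_0^T$.

A certificate need not be convex, monotone or insensitive to single entries. This is what lets us build one from an arbitrary algorithm.

**Lemma 1:** For every certificate of cost $\gamma$ there is an all-level forecaster whose regret, on every sequence and at every level $r>0$, is at most

$$(1+r)\big(\gamma T+\sqrt{2T\ln T}+2\big).$$

**Proof:** In round $t$ the forecaster will choose a function $q_t:\mathcal X\to[0,1]$. Once $x_t$ is revealed, define the signed measure

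$$\eta_t=(1-q_t(x_t))\,\delta_{x_t}-q_t\,\mu .$$

Define a law $P_t$ as follows. Take $x_t$ with probability $1/2$, and a draw from $\mu$ otherwise. Then replace the chosen point $x$ by $\bot$ with probability $q_t(x)$. The restriction of $P_t$ to $\mathcal X$ is $(\mu+\eta_t)/2$, while that of $P_0$ is $\mu/2$.

*The potential.* Let $U_t$ be the expectation of $F$ under $P_1\times\dots\times P_t\times P_0^{T-t}$. Put

$$g_t(x)=\frac T2\,\mathbb E\big[F(y_{<t},x,y_{>t})-F(y_{<t},\bot,y_{>t})\big],$$

where the entries are independent, with $y_i\sim P_i$ for $i<t$ and $y_i\sim P_0$ for $i>t$. The function $g_t$ is known before round $t$.

The expectations $U_t$ and $U_{t-1}$ differ only in the law of entry $t$, so $T(U_t-U_{t-1})=\eta_t(g_t)$. Also $U_0=\gamma$. Since $F\ge s$, every $c\in\mathcal C$ satisfies

$$U_T\ge\frac2T\sum_tP_t(c)-\mu(c)=\frac1T\sum_t\eta_t(c).$$

Therefore

$$\sum_t\eta_t(c)\le\gamma T+\sum_t\eta_t(g_t).\tag{2}$$

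*The choice of $q_t$.* For $j=0,\dots,T-1$, let $\psi_j:[0,1]\to[0,1]$ be zero up to $j/T$, one from $(j+1)/T$ on, and linear in between. Regard $j$ as an expert whose loss in round $t$ is $\eta_t(\psi_j\circ q_t)\in[-1,1]$.

Exponential weighting [CL06] supplies positive weights $w_{t,j}$ that sum to 1 and depend only on earlier rounds. With $\Psi_t=\sum_jw_{t,j}\psi_j$, its guarantee is that for every $j$,

$$\sum_t\eta_t(\Psi_t\circ q_t)\le\sum_t\eta_t(\psi_j\circ q_t)+\sqrt{2T\ln T}.\tag{3}$$

The function $\Psi_t$ is an increasing bijection of $[0,1]$. Set

$$q_t(x)=\begin{cases}0&\text{if } g_t(x)<0,\\ \Psi_t^{-1}(g_t(x))&\text{if } 0\le g_t(x)\le1,\\ 1&\text{if } g_t(x)>1.\end{cases}$$

The difference $g_t-\Psi_t\circ q_t$ is positive only where $q_t=1$, and negative only where $q_t=0$. By the definition of $\eta_t$, whatever $x_t$ is,

$$\eta_t(g_t)\le\eta_t(\Psi_t\circ q_t).\tag{4}$$

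Combining (2), (3) and (4), for every $c$ and $j$,

$$\sum_t\eta_t(c-\psi_j\circ q_t)\le\gamma T+\sqrt{2T\ln T}.\tag{5}$$

*The hypotheses.* For a level $r$, let $\theta=r/(1+r)$ and $j=\lfloor T\theta\rfloor$, and announce $h_t^r=\psi_j\circ q_t$. These hypotheses are non-increasing in $r$. Expanding $\eta_t$ gives

$$\delta_{x_t}-r\mu=(1+r)\big[\eta_t+(q_t-\theta)(\delta_{x_t}+\mu)\big].\tag{6}$$

Moreover, $(q_t-\theta)(c-h^r_t)\le1/T$ everywhere. Indeed, the product is non-positive unless $j/T<q_t<(j+1)/T$, and in that case $|q_t-\theta|\le1/T$. Integrate $c-h_t^r$ against (6), sum over $t$, and apply (5). □

We can now prove the main result.

**Theorem 3:** There is an absolute constant $\kappa$ such that the following hold for $0<\epsilon\le1/2$. Each regret bound holds at all levels $r>0$ simultaneously.

1. For every $T$, there is an all-level forecaster with regret at most $(1+r)\big(2T\sigma_T+\kappa\sqrt{T\ln 2T}\big)$.
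2. A student with $n$ examples and risk at most $\epsilon$ at level 1 yields an all-level forecaster with regret at most $(1+r)\big(\epsilon T+2n+\kappa\sqrt{T\ln2T}\big)$.
3. An $(n,\epsilon)$-detector yields, for every $T\ge\kappa(n^2+\epsilon^{-2})\ln(1/\epsilon)$, an all-level forecaster with regret at most $\kappa(1+r)\epsilon T$.

If $\mathcal X=\{0,1\}^b$, the forecasters in parts 2 and 3 have randomized implementations that meet these bounds with probability at least $1-\delta$. This holds against an unbounded adversary who sees all the coins tossed so far. The running time is polynomial in $n,T,b$ and $\ln(1/\delta)$, where a draw from $\mu$, a call to the student or detector, and an evaluation of the student's hypothesis each count as one step.

**Proof:** We construct three certificates and apply Lemma 1. Let $N$ be the number of non-blank entries of $y$, let $D_y$ be their empirical distribution, and put $\Delta=|2N/T-1|$. Terms multiplied by $N$ are read as zero when $N=0$. Then

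$$s(y)\le\frac{2N}T\,\mathrm{opt}_1(D_y)+\Delta.\tag{7}$$

Under $P_0^T$ we have $\mathbb E\,N=T/2$ and $\mathbb E\,\Delta\le T^{-1/2}$. Given $N$, the non-blank entries are independent draws from $\mu$.

*Part 1.* Take $F=s$. By Jensen's inequality, $N\sigma_N$ is non-decreasing in $N$. So (7) bounds the cost by $2\sigma_T+T^{-1/2}$.

*Part 2.* Run the student on $n$ draws from $D_y$ to obtain $h$. Draw $x\sim D_y$ and $z\sim\mu$, and output

$$\frac{2N}T\big(h(x)-h(z)+\epsilon\big)+\Delta .$$

Let $F(y)$ be the expected output. The student's guarantee and (7) give $F\ge s$.

Under $P_0^T$, given $N$, the entry that supplied $x$ was shown to the student with probability at most $n/N$. If it was not, then $x$ has law $\mu$ and is independent of $h$. The cost is therefore at most $\epsilon+2n/T+T^{-1/2}$.

*Part 3.* If $\Delta>\epsilon$, reject $y$. Otherwise run the detector on $O(\ln(1/\epsilon))$ independent samples from $D_y$, and reject if most runs raise an alarm. Output $3\epsilon+2$ on rejection and $3\epsilon$ otherwise. Let $F(y)$ be the expected output.

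Let $\pi(y)$ be the alarm probability of a single run. We choose the number of runs so that the vote rejects with probability at least $1-\epsilon$ when $\pi\ge2/3$, and at most $\epsilon$ when $\pi\le0.4$.

To see that $F\ge s$, note that $s\le2$ always. If $\Delta>\epsilon$ or $\mathrm{opt}_1(D_y)\ge\epsilon$, then $F\ge3\epsilon+2(1-\epsilon)\ge2$. In the remaining case, (7) gives $s\le3\epsilon\le F$.

For the cost, Hoeffding's inequality gives $\Pr(\Delta>\epsilon)\le2e^{-\epsilon^2T/2}\le\epsilon$. Condition on a value of $N$ with $\Delta\le\epsilon$, so that $N\ge T/4$. A run that uses $n$ distinct entries sees a sample from $\mu$. Hence

$$\mathbb E\,\pi\le1/3+n^2/N\le0.35 .$$

Changing one entry changes $\pi$ by at most $n/N$. McDiarmid's inequality [BLM13] gives

$$\Pr(\pi>0.4)\le\exp(-0.005\,N/n^2)\le\epsilon .$$

So $y$ is rejected with probability at most $3\epsilon$, and the cost is at most $9\epsilon$. The assumption on $T$ also makes $\sqrt{T\ln 2T}=O(\epsilon T)$.

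In parts 2 and 3, $F$ is the mean of an efficient procedure with bounded output. Appendix A shows that this suffices for the implementation. □

Two characterizations follow. The first ignores running time.

**Corollary 4:** For a countable class $\mathcal C\ni\emptyset$ and a reference probability measure $\mu$, the following are equivalent.

1. $\sigma_n\to0$.
2. For every $\epsilon>0$ there is an $(n,\epsilon)$-detector for some $n$.
3. $\mathrm{Risk}_n(1)\to0$.
4. There are all-level forecasters with regret $(1+r)\cdot o(T)$, uniformly in $r$.

**Proof:** Theorem 3 shows that 1 implies 4 and that 2 implies 4. Observation 1 shows that 4 implies 3 and that 3 implies 2. Theorem 1 shows that 4 implies 1. □

**Corollary 5:** Let $\mathcal C_b\ni\emptyset$ be classes over $\{0,1\}^b$, with reference measures $\mu_b$ that can be sampled in polynomial time. If one of the following can be done in time polynomial in $b$ and $1/\epsilon$, including the evaluation of hypotheses, then so can the others.

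1. Detecting excess mass $\epsilon$.
2. Learning level 1 from random examples with risk at most $\epsilon$.
3. Forecasting arbitrary sequences, for some polynomial horizon $T$, so that with probability at least $1-\epsilon$ the regret at every level $r$ is at most $(1+r)\epsilon T$.

**Proof:** Theorem 3 shows that 1 implies 3. The reductions of Observation 1 are efficient, so 3 implies 2 and 2 implies 1. The failure event in 3 adds at most $2\epsilon$ to the risk. In each step we rescale $\epsilon$ by a constant. □

**Remark:** For a fixed $\mu$, the condition $\sigma_n\to0$ differs from both familiar conditions.

It does not require a finite VC-dimension. Convex polygons with rational vertices satisfy it under the uniform measure on the square [R62].

Nor does it follow from the existence of finite covers, which characterizes learning with a teacher under $\mu$ [BI91]. On $[0,1]$, take the unions of at most $j$ dyadic intervals of length $4^{-j}$, over all $j\ge1$. This class has a finite cover at every scale. Yet every finite sample lies in a member of arbitrarily small measure, so $\sigma_n=1$.

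### 4.1 A comparison to signal detection

The matched filter examined in [BL97] names the concept with the highest empirical density, and may name the wrong one. Theorem 3 never asks a detector where the signal is. It does require an alarm on *every* distribution that has a dense member of $\mathcal C$. A detector designed only for a narrow family of alternatives is not enough.

Detectors can be very simple. Suppose that $\mu$ is uniform on $\{0,1\}^b$, and that every $k$-wise independent distribution gives each $c\in\mathcal C$ probability at most $\mu(c)+\epsilon/2$. A distribution whose parities of at most $k$ bits all have bias at most $\beta$ is within total variation distance $b^k\beta$ of a $k$-wise independent one [AGM03]. Estimating these biases is therefore a detector. Theorem 3 turns it into an all-level forecaster running in time polynomial in $b^k/\epsilon$.

Any distribution-free agnostic PAC learner for $\mathcal C$ can also be used. Label draws from $D$ by 1 and draws from $\mu$ by 0, and mix them equally. The error of $h$ is then $(1-G_1(D,h))/2$, so the learner is a student at level 1.

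Finally, the term $n^2$ in Theorem 3 is necessary. Let $\mathcal C$ contain all subsets of a $d$-point space with uniform $\mu$. For fixed $\epsilon$, detection is uniformity testing and takes $O(\sqrt d)$ examples [P08]. But $\sigma_T\ge1-T/d$, so by Theorem 1 the regret is at least $T/2$ for all $T\le d/2$.

## 5 Sample-Complexity Lower Bounds

Theorems 1 and 2 give $\mathrm{Risk}_n(1)\ge\sigma_T-n/T$. This determines the number of examples needed for accuracy $\epsilon$ only up to a factor of about $1/\epsilon$. In this section we reduce the gap to a polylogarithmic one, for every class and every reference measure.

**Theorem 6:** There is an absolute constant $\kappa$ such that, for every countable $\mathcal C\ni\emptyset$, every $\mu$ and every $n\ge1$,

$$\mathrm{Risk}_n(1)\le\sigma_n\le\kappa\,\mathrm{Risk}_n(1)\,\ln^3\frac{e}{\mathrm{Risk}_n(1)} .$$

The right side is read as zero when the risk is zero.

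The first inequality follows from Observation 1 and Theorem 1. For the second, fix a student with $n$ examples and risk at most $\epsilon>0$, and put $L=\ln(e/\epsilon)$. It suffices to show that $\sigma_n=O(\epsilon L^3)$. Since $\sigma_n\le1$, we may assume that $\epsilon$ is below a small absolute constant. We make two further reductions.

First, by monotone convergence it suffices to treat finite subclasses of $\mathcal C$. For a finite class, replace $\mathcal X$ by the atoms of positive measure in the algebra that the class generates. The student transfers to this space: replace each example by a $\mu$-random point of its atom, and average the resulting hypothesis over each atom and over all coins. So we may assume that $\mathcal X$ is finite and the student is deterministic. In particular, the proof only invokes the original student on distributions with bounded densities.

Second, split the class according to whether $\mu(c)\le1/2$, and add $\mathcal X$ to the part containing the large sets. Like $\emptyset$, the set $\mathcal X$ always has gain zero, so the student competes with both parts. The two suprema defining their noise levels are non-negative, so $\sigma_n$ is at most the sum of these noise levels. From now on $\mathcal C$ denotes one of the parts, and

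$$|\mu(c)-\mu(c')|\le1/2\qquad\text{for all }c,c'\in\mathcal C.\tag{8}$$

We use the student twice. Lemma 2 shows that the class has small covers. Lemma 3 shows that what a cover misses cannot contain many points of a noise sample.

**Lemma 2:** Let $\delta\ge128\epsilon$, and let $\mathcal P\subseteq\mathcal C$ satisfy $\mu(c\Delta c')>\delta$ for all distinct $c,c'\in\mathcal P$. Then $\ln|\mathcal P|=O(nL\epsilon^2/\delta)$.

**Proof:** Assume $|\mathcal P|\ge2$, and choose a hidden $c$ uniformly from $\mathcal P$. We observe examples in epochs. Let $f_t(x)$ be the posterior probability that $x\in c$ after $t$ epochs. With $H$ the binary entropy in nats, define the deterministic quantities

$$u_t=\mathbb E\,\mu\big(f_t(1-f_t)\big),\qquad H_t=\mathbb E\,\mu\big(H(f_t)\big).$$

Both are non-increasing, because $f_t(x)$ is a martingale. If $c'$ is a fresh draw from the posterior, then $\mathbb E\,\mu(c\Delta c')=2u_t$.

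We stop when $u_t\le\delta/16$. Otherwise, put $\lambda=4\epsilon/u_t\le1/2$ and $g=c-f_t$. The next epoch consists of $n$ draws from the distribution $D$ with density $1+\lambda(g-\mu(g))$. Let $h$ be the student's output on these draws.

*Each epoch makes progress.* For every hypothesis $\phi$, we have $G_1(D,\phi)=\lambda\,\mathrm{Cov}_\mu(g,\phi)$. The function $g$ has posterior mean zero, so (8) gives

$$\begin{aligned}\mathbb E\,\mathrm{Cov}_\mu(g,c)&=\mathbb E\,\mathrm{Var}_\mu(g)=\tfrac12\,\mathbb E\big[\mu(c\Delta c')-(\mu(c)-\mu(c'))^2\big]\\&\ge\tfrac14\,\mathbb E\,\mu(c\Delta c')=u_t/2 .\end{aligned}$$

The student's guarantee implies $\mathbb E\,\mathrm{Cov}_\mu(g,h)\ge u_t/2-\epsilon/\lambda=u_t/4$. Since $h$ is determined by the observations, we may replace $g$ here by its conditional mean $f_{t+1}-f_t$. It follows that

$$\mathbb E\,\mu(|f_{t+1}-f_t|)\ge u_t/4.\tag{9}$$

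The binary divergence satisfies

$$(p-q)^2\le2\big(p(1-q)+q(1-p)\big)\,\mathrm{kl}(p\|q).\tag{10}$$

To verify this, write $p=\sin^2\alpha$ and $q=\sin^2\beta$. Divergence dominates squared Hellinger distance, so

$$\mathrm{kl}(p\|q)\ge2-2\cos(\alpha-\beta)\ge\sin^2(\alpha-\beta)=\big(\sqrt{p(1-q)}-\sqrt{q(1-p)}\big)^2 .$$

Multiplying by $\big(\sqrt{p(1-q)}+\sqrt{q(1-p)}\big)^2$ gives (10).

Apply (10) with $p=f_{t+1}(x)$ and $q=f_t(x)$. By the martingale property, the averages of $p(1-q)+q(1-p)$ and of $\mathrm{kl}(p\|q)$ are $2u_t$ and $H_t-H_{t+1}$. Cauchy–Schwarz and (9) now yield

$$H_t-H_{t+1}\ge u_t/64.\tag{11}$$

*There are few epochs.* We have $H(p)\le m\ln(e/m)$ for $m=\min(p,1-p)\le2p(1-p)$. By concavity, as long as we have not stopped,

$$H_t\le2u_t\ln\frac{e}{2u_t}\le2Lu_t .$$

Together with (11), this shows that at most $256L$ epochs start with $u_t$ in any interval $(v/2,v]$. So the process stops, and $\sum_t1/u_t=O(L/\delta)$, where the sum is over the epochs performed.

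*Little information is revealed.* Given the earlier epochs, the mutual information between $c$ and the next epoch is at most

$$n\,\mathbb E\,\mathrm{KL}(D\|\mu)\le n\lambda^2\,\mathbb E\,\mathrm{Var}_\mu(g)\le16n\epsilon^2/u_t .$$

The total information is therefore $I=O(nL\epsilon^2/\delta)$.

At the end, Markov's inequality gives $\Pr(c'\ne c)\le2u_t/\delta\le1/8$. By Fano's inequality,

$$I\ge\tfrac78\ln|\mathcal P|-H(1/8)\ge\tfrac14\ln|\mathcal P|. \qquad □$$

Choose $J$ with $128\epsilon\le2^{-J}<256\epsilon$. For $j=0,\dots,J$, let $\mathcal P_j$ be a maximal subclass with pairwise distances exceeding $2^{-j}$. It covers $\mathcal C$ at radius $2^{-j}$, and $\mathcal P_0$ is a single set. For $c\in\mathcal C$, let $a(c)$ be a nearest member of $\mathcal P_J$.

**Lemma 3:** For independent $z_1,\dots,z_n\sim\mu$, let $M=\max_{c\in\mathcal C}|\{i:z_i\in c\setminus a(c)\}|$. Then $\mathbb E\,M=O(n\epsilon L^3)$.

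**Proof:** Put $K=\lceil\log_2(1/\epsilon)\rceil$ and $\lambda=1028K\epsilon<1$. We use the student to trap half of the $M$ points in a set that has small measure and a short description. A sample-compression count, as in [LW86], then bounds $M$.

*Trapping the points.* Fix $z=(z_1,\dots,z_n)$ with $M\ge1$. Let $c$ attain the maximum, let $a=a(c)$, and let $S$ be the empirical distribution of the $M$ points in $c\setminus a$.

Start with $A=\mathcal X\setminus a$. Repeat the following step $K$ times, stopping early if $\mu(A)\le\lambda$. Let $Q=\mu(\cdot\mid A)$, and run the student on $n$ draws from

$$D=(\mu-\lambda Q)+\lambda S .$$

This is a distribution because $\mu(A)>\lambda$. Round the output $h$ to a set $B=\{h>U\}$, with $U$ uniform in $[0,1]$, and replace $A$ by $A\cap B$.

In each step, $S(c)=1$ and $Q(c)\le\mu(c\setminus a)/\lambda\le256\epsilon/\lambda$. Since $G_1(D,\phi)=\lambda(S(\phi)-Q(\phi))$, the student's guarantee gives

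$$\mathbb E\big[S(\mathcal X\setminus B)+Q(B)\big]\le\frac{257\epsilon}{\lambda}=\frac1{4K}.$$

With probability at least $1/2$, the bracketed quantities sum to at most $1/2$ over all steps. In that event the final set has $S(A)\ge1/2$. Also, every step performed at least halves $\mu(A)$, so the final set has $\mu(A)\le\lambda$.

*Describing the trap.* The sample for step $k$ can be generated as follows. Mark each of the $n$ positions independently with probability $\lambda$, and let $m_k$ be the number of marks. Fill the unmarked positions from $(\mu-\lambda Q)/(1-\lambda)$, which depends only on the current set $A$. Draw $m_k$ of the $M$ indices independently and uniformly, and let $I_k$ be the resulting multiset. Place the corresponding points in the marked positions, in uniformly random order.

Let $\omega$ consist of the marks, the seeds for the unmarked positions, the orderings and the thresholds $U$, for all $K$ steps. It is independent of $z$.

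For fixed $\omega$, a *description* is a tuple $(a,I_1,\dots,I_K)$, where $a\in\mathcal P_J$ and $I_k$ is any multiset of $m_k$ indices from $\{1,\dots,n\}$. Each description determines a final set $A$, which depends on $z$ only through the coordinates listed in the multisets. Its *score* is $|\{i:z_i\in A\}|$ if $\mu(A)\le\lambda$, and zero otherwise. Let $Y(z,\omega)$ be the largest score. We showed that $\Pr_\omega(Y\ge M/2)\ge1/2$ for every $z$. Hence $\mathbb E\,M\le4\,\mathbb E\,Y$.

*Counting.* Fix $\omega$ and a description, and condition on the listed coordinates. The remaining coordinates are independent of $A$. So the score is stochastically dominated by $\sum_km_k$ plus a binomial variable with parameters $n$ and $\lambda$. This gives

$$\mathbb E_z\,e^{\text{score}}\le\exp\Big(\sum_km_k+2n\lambda\Big).$$

For $m\le n$, the number of multisets of size $m$ is at most

$$\binom{n+m}{m}\le\lambda^{-m}(1+\lambda)^{n+m}\le\lambda^{-m}e^{2n\lambda}.$$

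Bounding $e^Y$ by a sum over descriptions and using Jensen's inequality,

$$\mathbb E_z\,Y\le\ln|\mathcal P_J|+\Big(1+\ln\frac1\lambda\Big)\sum_km_k+2(K+1)n\lambda .$$

Lemma 2 gives $\ln|\mathcal P_J|=O(nL\epsilon)$, and $\mathbb E\,m_k=n\lambda$. Thus $\mathbb E\,Y=O(nL\epsilon+LKn\lambda)=O(n\epsilon L^3)$. □

**Proof of Theorem 6:** For every $c\in\mathcal C$,

$$(\mu_n-\mu)(c)\le(\mu_n-\mu)(a(c))+\frac Mn+256\epsilon .$$

By Lemma 3, it remains to bound $\mathbb E\max_{a\in\mathcal P_J}(\mu_n-\mu)(a)$. We do this by standard chaining.

Let $\mathcal G$ be a finite set of functions with $|g|\le1$ and $\mu(g^2)\le v$, and let $0<\theta\le1$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb E\,e^{\theta n(\mu_n-\mu)(g)}\le e^{n\theta^2v}$. Hence

$$\mathbb E\max_{g\in\mathcal G}(\mu_n-\mu)(g)\le\frac{\ln|\mathcal G|}{\theta n}+\theta v.\tag{12}$$

Link each member of $\mathcal P_{j+1}$ to a nearest member of $\mathcal P_j$. Apply (12) to the differences along these links, with $v=2^{-j}$ and $\theta=2^j\epsilon$. By Lemma 2, the bound is $O(L\epsilon)$. There are $J=O(L)$ scales, and the single member of $\mathcal P_0$ contributes zero in expectation. The total is $O(L^2\epsilon)$.

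We conclude that $\sigma_n=O(\epsilon L^3)$. Letting $\epsilon$ decrease to $\mathrm{Risk}_n(1)$ proves the theorem. □

Two questions remain open. We do not know the best power of the logarithm in Theorem 6. We also do not know whether the factor $1+r$ in the efficient reduction can be replaced by a power of $\ln r$, given a student for level $r$, as Theorem 2 achieves without regard to running time.

## Appendix A: Implementing the forecaster

Let $\mathcal X=\{0,1\}^b$. Suppose that $F(y)$ is the expected output of a randomized procedure whose output is bounded by an absolute constant. We implement the forecaster of Lemma 1 at an additional regret of $O((1+r)\sqrt T)$.

*Estimating $g_t$.* At the start of round $t$, draw $m$ independent copies of $(y_i)_{i\ne t}$ from the laws in the definition of $g_t$. Store each copy together with a random input for the procedure, including any draws from $\mu$ that it needs.

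For a point $x$, run the procedure on each stored copy twice, with $x$ and with $\bot$ in position $t$. Let $\hat g_t(x)$ be $T/2$ times the average difference of the outputs. Conditionally on the past, this is an average of $m$ independent terms of magnitude $O(T)$ and mean $g_t(x)$. By Hoeffding's inequality and a union bound over $\mathcal X$, some

$$m=O\big(T^3(b+\ln(2T/\delta))\big)$$

ensures that $\max_x|\hat g_t(x)-g_t(x)|\le T^{-1/2}$, except with probability $\delta/(2T)$. The bound is uniform in $x$, so the adversary gains nothing from seeing the stored copies. We define $q_t$ using $\hat g_t$ in place of $g_t$.

*Estimating the losses.* The loss of expert $j$ involves the integral $\mu\big(q_t\cdot(\psi_j\circ q_t)\big)$. With $O(T\ln(2T/\delta))$ fresh draws from $\mu$, all $T$ integrals are estimated to within $T^{-1/2}$, except with probability $\delta/(2T)$. Exponential weighting is run on the estimated losses. Its weights are rounded to positive rationals summing to 1, with total error at most $T^{-1/2}$. The function $\Psi_t$ is piecewise linear and can be inverted in rational arithmetic.

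*Regret.* Each $\eta_t$ has total variation at most 2. So, with probability at least $1-\delta$, these approximations change (3) and (4) by $O(T^{-1/2})$ per round. Inequality (2) holds for any choice of the functions $q_t$ and is unaffected. The right side of (5) therefore grows by $O(\sqrt T)$.

*Running time.* Evaluating $q_t$ takes $2m$ runs of the procedure on stored data, and does not call any earlier $q_i$. Drawing from $P_i$ takes one evaluation of $q_i$ and at most one draw from $\mu$. There is thus no recursion across rounds, and the total time is polynomial. This completes the proof of Theorem 3. □
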